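# Convex Nonlinear Estimator Design for Discrete-Time Systems with Hidden Impulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear discrete-time system in feedback with $m$ impulsive operators whose impulse instants obey dwell-time bounds but are hidden from the estimator. We introduce linear matrix inequalities (LMIs) with two clocks per operator, which certify that trajectories with equal measurements have similar outputs. Our main result turns every solution of these LMIs into a finite-dimensional nonlinear estimator with an exponential error bound and a guaranteed energy gain. The system may be unstable. The estimator only solves semidefinite programs whose size is polynomial in $m$, the dwell-time bounds, the system dimensions and the time constant $\tau$ of the certificate. Conversely, if any robustly and exponentially convergent observer attains a gain $\gamma_0$, then the LMIs are feasible at every level above $\sqrt2\gamma_0$ and a slower rate. This requires merging the clocks and giving them a finite memory, which can enlarge the LMIs exponentially. For one operator, we achieve a gain within a factor $O(\sqrt{\ln N_\tau})$ of the LMI level, where $N_\tau$ counts the clock paths of length $\tau$. In the worst case, no causal estimator improves on this order. Finally, for stable systems with additive measurement noise, the optimal gain over all causal estimators is shown to be computable.

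## 1. Introduction

Resets, irregular sampling and packet losses are commonly modeled by impulsive systems. An estimator for such a system often cannot be told when the impulses occur. Holicki and Scherer [1] treat the impulses as an uncertainty, describe it by integral quadratic constraints (IQCs), and obtain LMIs for designing linear time-invariant estimators. Linearity is a serious restriction here, because the measurements carry information on the impulse instants. Already for a first-order system, every linear estimator can have infinite gain while a nonlinear one has finite gain (Section 3.6).

The usual nonlinear alternative is moving horizon estimation, which searches for the cheapest explanation of the recent measurements [3, 4]. Its robust stability follows from incremental detectability [5, 6], provided that the optimization problems are solved globally. With hidden impulses these problems are combinatorial. The number of candidate patterns is in general exponential in both the horizon and the number of impulsive operators. Bounds on the best achievable performance for a finite set of fixed models are given in [7].

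We show that the combinatorial search can be avoided whenever detectability is certified by clock-dependent LMIs in the spirit of [2]. A semidefinite relaxation of the search then suffices, whether or not it is tight. The reason is that the LMIs remain valid for the relaxed trajectories. A second ingredient compresses the whole past into one vector and one scalar per clock value, which gives finite memory even for unstable systems. We also prove a converse to the LMI test, and we determine the worst-case order of the gap between the test and the optimal energy gain.

Several ideas are borrowed. Turning a proof of identifiability into an algorithm is the principle behind sum-of-squares estimation [8], which has been applied to Kalman filtering with outliers in [9]. Flow-based relaxations of hybrid trajectory problems appear in [10]. The averaging rule in Section 3.3 is a scale-free variant of version space averaging [11], and path-dependent LMIs are studied in [12]. To our knowledge, none of these works provides an estimator of polynomial size with a worst-case gain guarantee for hidden impulses.

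**Outline.** Section 2 introduces the problem, the LMI test and its converse. Sections 3.1 and 3.2 contain the estimator and the main result. Sections 3.3 and 3.4 refine the gain bound and prove its sharpness. Section 3.5 treats the exact optimum for stable systems, and Section 3.6 gives an example. The results of Section 2.3 are proved in the appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\ell_2$-norm and $\mathrm{col}$ for stacked vectors. $\mathbb S^n$ is the set of real symmetric $n\times n$ matrices. An edge $e$ of a directed graph leads from the node $e^-$ to the node $e^+$. The length of a path is its number of edges.

## 2. Analysis

### 2.1. Problem Setting

With the state $x\in\mathbb R^n$, the disturbance $d$, $w=\mathrm{col}(w_1,\dots,w_m)$ and $\zeta=\mathrm{col}(x,w,d)\in\mathbb R^{n_\zeta}$, consider the interconnection

$$
\begin{pmatrix}x(t+1)\\ v(t)\\ y(t)\end{pmatrix}=\begin{pmatrix}A\\E\\C\end{pmatrix}\zeta(t),\qquad
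z_k(t)=F_k\begin{pmatrix}x(t)\\ d(t)\end{pmatrix},\qquad w_k(t)=\Delta_{e_k(t)}z_k(t) \tag{1}
$$

for $t\in\mathbb N_0$ and $k=1,\dots,m$. The signal $y$ is measured and $v$ is to be estimated. The sequence $e_k(0),e_k(1),\dots$ is an unknown path in a finite directed graph $\mathcal G_k$ whose edges are labeled by matrices $\Delta_e$. Every node has an incoming and an outgoing edge. The graphs are disjoint, and $i\sim j$ means that the nodes $i,j$ belong to the same graph. Unlike in [1], the initial nodes are unknown as well.

An impulsive operator with dwell-times in $[T_{\min},T_{\max}]$, $T_{\min}\ge1$, corresponds to the *clock graph* with nodes $0,\dots,T_{\max}$. It has flow edges $i\to i+1$ with $\Delta_e=0$ and, for $i\ge T_{\min}$, jump edges $i\to0$ with $\Delta_e=I$. Any system with separate flow and jump matrices has the form (1) with $m=1$ and $z_1=\mathrm{col}(x,d)$, see [1]. Several graphs can be merged into their product. Hence $m=1$ can always be achieved, at the price of a graph of exponential size.

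**Definition 2.1 (Estimators and Energy Gain).** *An estimator is any sequence of maps $(y(0),\dots,y(t))\mapsto u(t)$. Its energy gain is at most $\gamma$ if $\|v-u\|\le\gamma\|d\|$ holds for $x(0)=0$, all paths and all $d\in\ell_2$. The infimal energy gain over all estimators is denoted by $\gamma_{\rm opt}$.*

Only Lemma 2.4 and Theorem 3.8 use the following assumption.

**(S)** The system (1) is exponentially stable, uniformly over all paths. Moreover, $d=\mathrm{col}(d_0,\eta)$, where $\eta$ is added to $y$ and enters nowhere else.

Under (S) and for $x(0)=0$, we have $y=Gd_0+\eta$ and $v=Hd_0$ with path-dependent causal operators $G,H$. Their kernels $G(t,s),H(t,s)$ have norm at most $g_{t-s}$, for one exponentially decaying sequence $(g_j)$.

### 2.2. A Two-Clock Test

No estimator can separate two trajectories with the same measurements. We therefore compare two copies of (1), each with its own clocks. For an edge $e$ of $\mathcal G_k$, let $\mathcal K_e$ be the subspace of all $\zeta$ with $w_k=\Delta_ez_k$.

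**Definition 2.2 (Two-Clock Test).** *Let $\gamma>0$, $\tau\in\mathbb N$ and $\lambda:=4^{-1/\tau}$. The test is feasible for $(\gamma,\tau)$ if there are quadratic forms $M_1,\dots,M_m$ and positive semidefinite quadratic forms $V_{ij}$, $i\sim j$, with the following properties.*

1. *$V_{ij}(x,x')=V_{ji}(x',x)$, and $V_{ii}(x,0)>0$ for $x\neq0$ and all nodes $i$ of $\mathcal G_1$.*
2. *For all $k$, all edges $e,f$ of $\mathcal G_k$ and all $\zeta\in\mathcal K_e$, $\zeta'\in\mathcal K_f$ with $C\zeta=C\zeta'$,*
$$V_{e^+f^+}(A\zeta,A\zeta')-\lambda V_{e^-f^-}(x,x')\le M_k(\zeta,\zeta').\tag{2a}$$
3. *For all $\zeta,\zeta'$ with $C\zeta=C\zeta'$,*
$$\sum_{k=1}^mM_k(\zeta,\zeta')+|E\zeta-E\zeta'|^2\le\gamma^2\big(|d|^2+|d'|^2\big).\tag{2b}$$

After choosing bases of the subspaces involved, these are LMIs in $V_{ij}$, $M_k$ and $\gamma^2$. The test is modular in the sense of IQC theory, since the operators interact only through the multipliers $M_k$. The symmetry requirement is no restriction, as it can be enforced by averaging.

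If $m=1$, each edge $e$ determines $x^+:=A\zeta$, $v$ and $y$ as linear functions of $(x,d)$. Eliminating $M_1$ then turns (2) into

$$V_{e^+f^+}(x^+,x'^+)+|v-v'|^2\le\lambda V_{e^-f^-}(x,x')+\gamma^2\big(|d|^2+|d'|^2\big)\quad\text{whenever }y=y'.\tag{3}$$

### 2.3. Necessity of the Test

Let $m=1$ and $\mathcal G:=\mathcal G_1$. The *history graph* $\mathcal G^{(K)}$ has the paths of length $K$ as its nodes. Its edges are the paths of length $K+1$, each with the label of its last edge. It generates the same trajectories as $\mathcal G$ and allows for more general certificates.

**Theorem 2.3 (Converse Theorem).** *Let $m=1$, $\tau\in\mathbb N$, $\lambda_0:=8^{-1/\tau}$, $\gamma_0,\varepsilon>0$, $\kappa\ge1$, and let $\mathcal X\subset\mathbb R^n$ be a subspace. Suppose that, for every initial guess $\hat x(0)\in\mathcal X$, some observer generates $u(t)$ and $\hat x(t+1)\in\mathcal X$ from $y(0),\dots,y(t)$ such that*

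$$\varepsilon|x(t)-\hat x(t)|^2+\sum_{s<t}\lambda_0^{t-1-s}\Big(|v(s)-u(s)|^2-\gamma_0^2|d(s)|^2\Big)\le\varepsilon\kappa\lambda_0^t|x(0)-\hat x(0)|^2\tag{4}$$

*holds for all $t\geq 1$ and all trajectories of (1). Then the test on $\mathcal G^{(K)}$ with $K:=\lceil\tau\log_2(2\kappa)\rceil$ is feasible for $(\gamma,\tau)$ whenever $\gamma>\sqrt2\gamma_0$.*

The observer may be nonlinear, discontinuous and infinite-dimensional. For $\mathcal X=\mathbb R^n$, (4) describes a robustly and exponentially convergent state observer. The choice $\mathcal X=\{0\}$ covers stable systems.

**Lemma 2.4.** *Suppose that (S) holds and let $\gamma_0>\gamma_{\rm opt}$. Then there exist $\varepsilon$ and $\kappa$ such that (4) is achievable with $\mathcal X=\{0\}$ for all sufficiently large $\tau$.*

## 3. Estimator Design

### 3.1. Description of the Estimator

Fix a solution of the two-clock test.

**Moment matrices.** Any positive semidefinite $S\in\mathbb S^{1+r}$ is a finite sum of matrices $\mathrm{col}(a,\xi)\,\mathrm{col}(a,\xi)^\top$ with $a\in\mathbb R$ and $\xi\in\mathbb R^r$. We call these vectors *atoms* of $S$. They lie in the image of $S$. The *mass* is $\mu(S):=\sum a^2$ and, if it equals one, the *mean* is $\bar S:=\sum a\xi$. For a quadratic form $Q$ on $\mathbb R^r\times\mathbb R^r$, define

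$$Q[S,S']:=\sum Q(a'\xi,a\xi'),$$

where the sum runs over all pairs of atoms. Expanding $Q$ shows that this is a bilinear function of $(S,S')$ which does not depend on the choice of atoms. We identify a vector $\xi$ with the matrix having the single atom $\mathrm{col}(1,\xi)$.

If both masses equal one, then $(\bar S,\bar S')=\sum aa'(a'\xi,a\xi')$ and $\sum(aa')^2=1$. For positive semidefinite $Q$, the Cauchy–Schwarz inequality gives

$$Q(\bar S,\bar S')\le Q[S,S'].\tag{5}$$

**Relaxed trajectories.** Let $\hat A:=\mathrm{diag}(1,A)$ and let $P$ map $\mathrm{col}(a,\zeta)$ to $\mathrm{col}(a,x)$. A *relaxed trajectory* on $[t_-,t)$ consists of positive semidefinite matrices $Z_e(s)\in\mathbb S^{1+n_\zeta}$ for all edges, and of matrices $S_i(s)\in\mathbb S^{1+n}$ for all nodes. For $t_-\le s<t$, we require:

- **(R1)** The image of $Z_e(s)$ lies in $\{\mathrm{col}(a,\zeta):\ \zeta\in\mathcal K_e,\ C\zeta=a\,y(s)\}$.
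- **(R2)** The sum $Z(s):=\sum_{e\in\mathcal G_k}Z_e(s)$ does not depend on $k$ and has mass one.
- **(R3)** $S_i(s)=\sum_{e^-=i}PZ_e(s)P^\top$ and $S_i(s+1)=\sum_{e^+=i}\hat AZ_e(s)\hat A^\top$.

These constraints are linear. Let $\delta(s)$ be the trace of the $d$-block of $Z(s)$, and let $\bar v(s):=E\bar Z(s)$. A true trajectory defines a relaxed one by placing the atom $\mathrm{col}(1,\zeta(s))$ on each of the edges $e_1(s),\dots,e_m(s)$. In this case $\delta(s)=|d(s)|^2$ and $\bar v(s)=v(s)$.

**Anchors.** At each time $t$, the estimator stores for some of the nodes $i$ an *anchor* $(\hat x_i,r_i)\in\mathbb R^n\times[0,\infty)$. It consists of a state estimate for that node and the cost of explaining it. The anchors at time $t$ define the convex, nonnegative arrival costs

$$q_i^t(S):=\max\Big\{r_i\,\mu(S),\ \max_{j\sim i}\big(V_{ij}[S,\hat x_j]-r_j\,\mu(S)\big)\Big\},\tag{6}$$

where $i$ and $j$ range over nodes that have an anchor. At time $0$, every node has the anchor $(0,0)$.

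**The recursion.** Let $L:=\lceil4\tau\ln(9m)\rceil$. For $t\ge1$ and $t_-:=\max\{0,t-L\}$, the program $\mathcal P(t)$ minimizes

$$J:=9\lambda^{t-t_-}\sum_iq_i^{t_-}\big(S_i(t_-)\big)+\gamma^2\sum_{s=t_-}^{t-1}\lambda^{t-1-s}\delta(s)\tag{7}$$

over the relaxed trajectories on $[t_-,t)$ with $S_i(t_-)=0$ for all nodes that have no anchor at time $t_-$. Once $y(t-1)$ is available, the estimator performs two steps.

1. It solves $\mathcal P(t)$ and returns $u(t-1):=\bar v(t-1)$.
2. For each node $j$, it solves $\mathcal P(t)$ with the extra constraint $\mu(S_j(t))=1$. If this is feasible, the anchor of $j$ at time $t$ consists of $\hat x_j:=\bar S_j(t)$ and the optimal value $r_j$. Otherwise, $j$ has no anchor at time $t$.

Minimizers are selected by any fixed rule.

### 3.2. Main Synthesis Result

**Theorem 3.1 (Convex Estimator).** *Suppose that the two-clock test is feasible for $(\gamma,\tau)$. Then the above estimator is well-defined along all trajectories of (1), and there is a constant $c$ such that*

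$$|v(t)-u(t)|^2\le c\,3^{-t/\tau}|x(0)|^2+2\gamma^2\sum_{s=0}^t3^{-(t-s)/\tau}|d(s)|^2\tag{8}$$

*holds for all $t$, all paths, all initial states and all disturbances. In particular, its energy gain is at most $\sqrt{3\tau}\,\gamma$.*

The proof rests on two lemmas. For two relaxed trajectories with the same measurements, we abbreviate

$$\mathbf V(s):=\sum_{i\sim j}V_{ij}[S_i(s),S_j'(s)].$$

**Lemma 3.2.** *For $t_-\le s<t$, we have*
$$\mathbf V(s+1)+|\bar v(s)-\bar v'(s)|^2\le\lambda\mathbf V(s)+\gamma^2\big(\delta(s)+\delta'(s)\big).$$

*Proof.* Let $e,f$ be edges of $\mathcal G_k$, and take atoms $\mathrm{col}(a,\zeta)$ of $Z_e(s)$ and $\mathrm{col}(a',\zeta')$ of $Z_f'(s)$. By (R1),
$$C(a'\zeta)=aa'y(s)=C(a\zeta'),$$
so (2) applies to the pair $(a'\zeta,a\zeta')$. Summing (2a) over all atoms, edges and graphs and using (R2) and (R3) gives
$$\mathbf V(s+1)-\lambda\mathbf V(s)\le\sum_kM_k[Z(s),Z'(s)].$$
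Next, sum (2b) over the atoms and edges of one graph. Since $Z(s)$ and $Z'(s)$ have mass one, (5) yields
$$\sum_kM_k[Z(s),Z'(s)]+|\bar v(s)-\bar v'(s)|^2\le\gamma^2\big(\delta(s)+\delta'(s)\big).\qquad\square$$

The second lemma shows that the anchors retain enough of the past, at the cost of a factor that does not depend on the dimension.

**Lemma 3.3.** *Suppose that the anchors at time $t$ satisfy*
$$V_{ij}(\hat x_i,\hat x_j)\le r_i+r_j\quad\text{for all }i\sim j.\tag{9}$$
*Then, for all nodes $i\sim j$ with anchors and all positive semidefinite $S,S'$,*
$$V_{ij}[S,S']\le9\big(\mu(S')\,q_i^t(S)+\mu(S)\,q_j^t(S')\big).$$

*Proof.* Any two atoms satisfy
$$(a'x,ax')=a'(x,a\hat x_j)+a(a'\hat x_i,x')-aa'(\hat x_i,\hat x_j).$$
Abbreviate the masses by $\mu,\mu'$ and the arrival costs by $q,q'$. Since $V_{ij}$ is a squared seminorm, we obtain from (6) and (9) that

$$
\begin{aligned}
V_{ij}[S,S']&\le3\big(\mu'V_{ij}[S,\hat x_j]+\mu V_{ji}[S',\hat x_i]+\mu\mu'V_{ij}(\hat x_i,\hat x_j)\big)\\
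&\le3\big(\mu'q+\mu q'+2\mu\mu'(r_i+r_j)\big).
\end{aligned}
$$

It remains to use $\mu r_i\le q$ and $\mu'r_j\le q'$. $\square$

*Proof of Theorem 3.1.* *Existence of minimizers.* A bound on $J$ bounds $V_{ii}[S_i(t_-),\hat x_i]$. Since $V_{ii}(\cdot,0)$ is positive definite on the nodes of $\mathcal G_1$, it bounds the $x$-block of $Z(t_-)$. It also bounds all $d$-blocks. On each edge of $\mathcal G_k$, $w_k$ is a linear function of $(x,d)$, so $Z(t_-)$ is bounded. By (R3) and induction over $s$, all variables are bounded. Thus every feasible program has a minimizer.

*Induction over time.* Fix a trajectory of (1). We show that the anchors satisfy (9), and that the $m$ nodes occupied by the trajectory have anchors. Both claims hold at time $0$.

Suppose that they hold at time $t_-$. Then the true trajectory is feasible for $\mathcal P(t)$, and we denote its cost by $J_{\rm true}(t)$. Take any two feasible points with costs $J,J'$. In each graph, the masses of the matrices $S_i(t_-)$ sum to one. Lemma 3.3 therefore gives
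$$\mathbf V(t_-)\le9\sum_iq_i^{t_-}(S_i(t_-))+9\sum_iq_i^{t_-}(S_i'(t_-)).$$
Iterating Lemma 3.2 leads to
$$\mathbf V(t)+|\bar v(t-1)-\bar v'(t-1)|^2\le J+J'.\tag{10}$$

All terms of $\mathbf V(t)$ are nonnegative. Applying (10) and (5) to the minimizers that define the anchors of $i$ and $j$ proves (9) at time $t$.

Now let $i$ be a node occupied by the true trajectory at time $t$. This trajectory satisfies $\mu(S_i(t))=1$, so $i$ has an anchor and $r_i\le J_{\rm true}(t)$. This completes the induction. Applying (10) and (5) to the true trajectory and the minimizer for a node $j\sim i$ gives $V_{ij}(x(t),\hat x_j)\le J_{\rm true}(t)+r_j$. Hence
$$q_i^t(x(t))\le J_{\rm true}(t).\tag{11}$$
Finally, applying (10) to the true trajectory and the minimizer in Step 1 gives
$$|v(t-1)-u(t-1)|^2\le2J_{\rm true}(t).\tag{12}$$

*Bounding the cost.* Let $\nu:=3^{-1/\tau}\geq\lambda$. Since $\ln(4/3)>1/4$, the choice of $L$ ensures $9m\lambda^L\le\nu^L$. For $t>L$, (7) and (11) imply
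$$J_{\rm true}(t)\le\nu^LJ_{\rm true}(t-L)+\gamma^2\sum_{s=t-L}^{t-1}\nu^{t-1-s}|d(s)|^2.$$
For $t\le L$, the first term of (7) is at most $c_0\nu^t|x(0)|^2$, where $c_0$ depends only on $m$ and the forms $V_{ij}$. Consequently,
$$J_{\rm true}(t)\le c_0\nu^t|x(0)|^2+\gamma^2\sum_{s<t}\nu^{t-1-s}|d(s)|^2\quad\text{for all }t\geq1.\tag{13}$$
Together with (12), this proves (8). Summing over $t$ and using $1-\nu\ge2/(3\tau)$ gives the energy gain. $\square$

**Remark 3.4 (Computational Burden).** Suppose that the graphs have $n_V$ nodes and $n_E$ edges in total. Each time step requires $n_V+1$ semidefinite programs. Each has at most $Ln_E$ semidefinite blocks of size $1+n_\zeta$ and $O(n_V^2)$ scalar inequalities. The memory consists of $L$ measurements and $L$ sets of anchors. For $m$ clock graphs, $n_V$ and $n_E$ are $O(mT_{\max})$. In comparison, a single time step already admits $2^m$ combinations of impulses.

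### 3.3. A Refinement for Long Dwell-Times

If impulses are rare, the factor $\sqrt\tau$ can be improved. Let $m=1$, and let $N_b$ denote the number of paths of length $b$.

**Theorem 3.5 (Refined Estimator).** *Suppose that $m=1$ and that the test is feasible for $(\gamma,\tau)$. For every $b\in\{1,\dots,\tau\}$, there is an estimator with energy gain at most*
$$115\,\gamma\sqrt{\tfrac{\tau}{b}\,(1+\ln N_b)}.$$
*In addition to the anchor recursion, it runs at most $N_b$ linear observers and solves at most $N_b$ convex programs of polynomial size per step. For a clock graph, $b$ can be chosen such that $N_b\le(T_{\max}+1)^5$ and the energy gain is at most $415\,\gamma\sqrt{\ln N_\tau}$.*

For an exact dwell-time $T$ with unknown phase, we have $N_\tau=T+1$, so the factor does not depend on $\tau$. We have not optimized the constants.

*Proof.* *Linear observers.* On an edge $e$, write $x^+=A_e\chi$, $v=E_e\chi$ and $y=C_e\chi$ with $\chi=\mathrm{col}(x,d)$. Let $W_i(x):=V_{ii}(x,0)$. Let $\Pi_e$ be the orthogonal projection onto $\ker C_e$ with respect to the positive definite form $\lambda W_{e^-}(x)+\gamma^2|d|^2$. Then $I-\Pi_e=R_eC_e$ for some matrix $R_e$. Consider the observer with state $\xi$ given by
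$$\hat\chi=\mathrm{col}(\xi,0)+R_e\big(y-C_e\,\mathrm{col}(\xi,0)\big),\qquad\xi^+=A_e\hat\chi,\qquad\hat v=E_e\hat\chi.$$
If the system uses the same edge, then $\chi-\hat\chi=\Pi_e\,\mathrm{col}(x-\xi,d)\in\ker C_e$. Applying (3) with $f=e$ to the pair $(\chi-\hat\chi,0)$ gives
$$W_{e^+}(x^+-\xi^+)+|v-\hat v|^2\le\lambda W_{e^-}(x-\xi)+\gamma^2|d|^2.\tag{14}$$

*Scores.* Divide time into blocks $[t_0,t_0+b)$ with $t_0\in b\mathbb N_0$, and fix one block. Write $q_i:=q_i^{t_0}$, and let $\|\cdot\|_t$ be the $\ell_2$-norm on $[t_0,t]$. For each path $p$ of length $b$ whose initial node $i$ has an anchor, run the observer along $p$ from $\xi(t_0)=\hat x_i$ and call its output $u_p$. Define the score
$$c_p(t):=\inf\big\{9q_i(x(t_0))+\gamma^2\|d\|_t^2\big\}\in[0,\infty],$$
where the infimum is over all trajectories along $p$ that reproduce $y$ on $[t_0,t]$. This is a convex program, and $c_p$ is nondecreasing.

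By (6) and (9),
$$W_i(x-\hat x_i)\le2V_{ii}(x,\hat x_i)+2V_{ii}(\hat x_i,\hat x_i)\le8q_i(x).$$
So (14) shows that a trajectory with cost $c$ in this infimum satisfies $\|v-u_p\|_t^2\le c$. By (3) and Lemma 3.3, two such trajectories along $p$ and $p'$ satisfy $\|v-v'\|_t^2\le c+c'$. Since $(2+\sqrt2)^2<12$, we conclude that
$$\|u_p-u_{p'}\|_t^2\le12\max\{c_p(t),c_{p'}(t)\}.\tag{15}$$

*Averaging.* Let $B(t)$ be the smallest element of $\{0\}\cup\{4^l:l\in\mathbb Z\}$ that is not below $\min_pc_p(t)$. The estimate $u(t)$ is the average of $u_p(t)$ over the active set $\mathcal A(t):=\{p:c_p(t)\le B(t)\}$.

Let $c$ be the cost of the true trajectory on the whole block. The function $B$ takes values $B_1<\dots<B_r\le4c$ on consecutive intervals, which end at times $t_1<\dots<t_r$. Choose $p_l\in\mathcal A(t_l)$, and let $\tilde u$ equal $u_{p_l}$ on the $l$-th interval.

On this interval the active sets decrease. For each path that is active at its start, let $t_p$ be its last active time in the interval. By convexity and (15), the sum of $|u-\tilde u|^2$ over the interval is at most
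$$\sum_p\frac{\|u_p-u_{p_l}\|_{t_p}^2}{|\mathcal A(t_p)|}\le12B_l\,h,\qquad h:=1+\ln N_b.$$
Indeed, if the paths are ordered by decreasing $t_p$, then the $j$-th one has $|\mathcal A(t_p)|\ge j$. As $\sum_lB_l\le\frac{16}3c$, we get $\|u-\tilde u\|_{t_r}\le8\sqrt{hc}$.

Next, $\tilde u-u_{p_r}$ is the sum over $l<r$ of the signals $u_{p_l}-u_{p_{l+1}}$, each truncated after time $t_l$. By (15),
$$\|\tilde u-u_{p_r}\|_{t_r}\le\sum_{l<r}\sqrt{12B_{l+1}}\le4\sqrt{12c}.$$
For the true path $p$, we also have $\|u_{p_r}-u_p\|_{t_r}\le2\sqrt{12c}$ and $\|u_p-v\|_{t_r}\le\sqrt c$. Adding these four bounds gives
$$\|v-u\|_{t_r}^2\le900\,h\,c.$$

*Summation over blocks.* Let $x(0)=0$. By (11) and (13), the costs $c$ of all blocks sum to at most
$$\Big(1+\frac9{1-3^{-b/\tau}}\Big)\gamma^2\|d\|^2\le14.5\,\frac\tau b\,\gamma^2\|d\|^2.$$
Since $900\cdot14.5<115^2$, the first claim follows.

*Clock graphs.* Let $n_V=T_{\max}+1$, and let $\rho\in[1,2]$ be the spectral radius of the adjacency matrix. Then $N_\tau\ge\rho^\tau$, and there are at most $\rho^l$ closed walks of length $l$ at node $0$. A path that visits node $0$ is determined by its first node, its last node, the time of its first visit and one closed walk. Any other path is determined by its first node. Hence $N_b\le n_V+n_V^3\rho^b\le n_V^4\rho^b$.

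Take the largest $b\le\tau$ with $\rho^b\le n_V$, so that $N_b\le n_V^5$. If $b<\tau$, then $\rho^{2b}>n_V$ and
$$\tfrac\tau b(1+\ln N_b)\le6.5\,\tfrac\tau b\ln n_V\le13\ln N_\tau.$$
The resulting bound also holds for $b=\tau$, since $N_\tau\ge2$. Finally, $115\sqrt{13}<415$. $\square$

Theorem 2.3 now permits a comparison with arbitrary observers. The graph $\mathcal G^{(K)}$ has $N_{\tau+K}$ paths of length $\tau$. Taking $\gamma=1.43\gamma_0$ and $b=\tau$ gives the following.

**Corollary 3.6.** *Under the hypotheses of Theorem 2.3, the estimators of Theorems 3.1 and 3.5 can be built on $\mathcal G^{(K)}$ with energy gains at most $2.5\,\gamma_0\sqrt\tau$ and $165\,\gamma_0\sqrt{1+\ln N_{\tau+K}}$, respectively.*

### 3.4. Sharpness of the Gain Bounds

Even with unlimited computation, the test does not guarantee a gain of smaller order.

**Theorem 3.7 (Sharpness).** *Let $T=2^k$ with $k\in\mathbb N$, and let $\tau\ge4T$. There is an impulsive system with dwell-times in $[T,3T]$ for which the test on the clock graph is feasible for $(4,\tau)$, while*
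$$\gamma_{\rm opt}^2\ \ge\ \frac{k\tau}{6T}\ \ge\ \frac{\ln N_\tau}{24}.$$

For $T=2$, this also shows that the order $\sqrt\tau$ in Theorem 3.1 is optimal in the worst case.

*Proof.* The state consists of blocks $x_1,\dots,x_\tau\in\mathbb R^{3T+1}$. Let $\epsilon_0,\dots,\epsilon_{3T}$ be the unit vectors, $\mathbf 1$ their sum and $\Sigma$ the cyclic shift $\epsilon_j\mapsto\epsilon_{j+1}$. With a scalar disturbance, the dynamics are

$$\text{flow: }\ x_1^+=0,\quad x_{s+1}^+=\Sigma x_s;\qquad\text{jump: }\ x_1^+=d\,\epsilon_0,\quad x_{s+1}^+=(\mathbf 1^\top x_s)\epsilon_0.$$

The measurement is $y=C_0x:=\mathrm{col}(h_1^\top x_1,\dots,h_\tau^\top x_\tau)$, where the vectors $h_s$ have entries in $\{0,\pm1\}$ and are chosen below. The output to be estimated is $v(t):=C_0x(t+1)$.

*Feasibility.* Define the positive definite forms
$$\psi_i(\xi):=(\mathbf 1^\top\xi)^2+12T\sum_{j\ne i}\xi_j^2,\qquad U_i(x):=8\sum_{s=1}^\tau\lambda^{s-1}\psi_i(x_s).$$
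We have $\psi_{i+1}(\Sigma\xi)=\psi_i(\xi)$ and $\psi_0((\mathbf 1^\top\xi)\epsilon_0)\le\psi_i(\xi)$. Thus $U_{e^+}(x^+)\le\lambda U_{e^-}(x)+8d^2$ on every edge.

Writing $h_s^\top\xi=h_{s,i}\mathbf 1^\top\xi+\sum_{j\ne i}(h_{s,j}-h_{s,i})\xi_j$ shows that $(h_s^\top\xi)^2\le2\psi_i(\xi)$. Since $\lambda^{s-1}\ge1/4$, we get $|C_0x|^2\le U_i(x)$. Hence
$$V_{ij}(x,x'):=2U_i(x)+2U_j(x')-|C_0x-C_0x'|^2$$
is positive semidefinite, and $V_{ii}(x,0)\ge U_i(x)$. If $y=y'$, then
$$V_{e^+f^+}(x^+,x'^+)+|v-v'|^2=2U_{e^+}(x^+)+2U_{f^+}(x'^+)\le\lambda V_{e^-f^-}(x,x')+16(d^2+d'^2).$$
This is (3) with $\gamma=4$.

*Lower bound.* Let $R:=\lfloor\tau/(2T)\rfloor-1\ge\tau/(6T)$. Let $d$ be the unit pulse at time $0$. Place impulses at time $0$ and at the times $2Tr-j_r$ for $r\in\mathbb N$, with arbitrary $j_r\in\{0,\dots,T-1\}$. All dwell-times then lie in $[T,3T]$.

For $1\le t\le\tau$, the only nonzero block of the state is $x_t(t)=\epsilon_{\theta(t)}$, where $\theta(t)$ is the current node. Moreover, $\theta(2Tr+1+l)=j_r+l$ for $0\le l<k$.

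For $1\le r\le R$, $0\le l<k$ and $0\le j<T$, let entry $j+l$ of $h_{2Tr+1+l}$ be $+1$ or $-1$ according to the $l$-th binary digit of $j$. Set all other entries of all $h_s$ to zero. Then $y(t)$ is a signed unit vector at $Rk$ fixed times and vanishes otherwise. Every sign pattern occurs for some choice of $j_1,\dots,j_R$.

The estimate $u(t-1)$ of $v(t-1)=y(t)$ depends only on the earlier signs. So each sign can be chosen to cause an error of at least one, and $\gamma_{\rm opt}^2\ge Rk$.

Finally, any $T$ consecutive times contain at most one impulse. Thus $N_\tau\le(3T+1)(T+1)^{\lceil\tau/T\rceil}$, which gives $\ln N_\tau\le4k\tau/T$. $\square$

### 3.5. An Alternative Result

For stable systems, the optimal gain itself can be approached if one gives up the polynomial size. Let $\gamma_\ell$ be the infimal gain of all estimators on the finite horizon $\{0,\dots,\ell-1\}$ for $x(0)=0$. Causality gives $\gamma_\ell\le\gamma_{\rm opt}$.

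**Theorem 3.8 (Finite Memory).** *Suppose that (S) holds, and let $c_1:=\frac{\pi^2}2\sum_jj^2g_j$ and $c_2:=\pi\sum_jjg_j$. For all $\ell\ge2$ and $\gamma>\gamma_\ell$, there is a time-invariant estimator that uses only the last $\ell$ measurements and has energy gain at most*
$$\gamma\sqrt{1+(c_1+c_2^2)/\ell^2}+c_1/\ell^2.$$
*In particular, $\gamma_{\rm opt}-\gamma_\ell=O(\ell^{-2})$.*

Whether a gain is achievable on a finite horizon is expressed by a first-order sentence over the reals, with the quantifiers $\forall y(0)\,\exists u(0)\cdots\forall y(\ell-1)\,\exists u(\ell-1)\,\forall d$. Such sentences are decidable [14]. Bounds $g_j$ can be computed by finding a length at which all products of state matrices along paths are strict contractions. Hence, for rational data satisfying (S), $\gamma_{\rm opt}$ can be computed to any prescribed accuracy. The proof adapts the IMS localization argument [13].

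*Proof.* Extend the paths backwards in time and extend the signals by zero. Let $\varphi(t):=\sqrt{2/\ell}\,\sin(\pi t/\ell)$ on $[0,\ell]$, with $\varphi=0$ elsewhere, and let $\varphi_k(t):=\varphi(t-k)$ for $k\in\mathbb Z$. We have $\|\varphi\|=1$ and $\|\varphi_1-\varphi_0\|^2=2-2\cos(\pi/\ell)\le\pi^2/\ell^2$. Therefore
$$2-2\sum_k\varphi_k(t)\varphi_k(s)=\sum_k\big(\varphi_k(t)-\varphi_k(s)\big)^2\le\frac{\pi^2(t-s)^2}{\ell^2}.$$
By Young's inequality, $G-\sum_k\varphi_kG\varphi_k$ and $H-\sum_k\varphi_kH\varphi_k$ have norm at most $c_1/\ell^2$. With Minkowski's inequality, we also obtain
$$\sum_k\|(\varphi_kG-G\varphi_k)d_0\|^2\le c_2^2\|d_0\|^2/\ell^2.$$

On each window $[k,k+\ell)$, feed $\varphi_ky$ to a fixed finite-horizon estimator with gain $\gamma$. Call its output $u_k$, and set $u:=\sum_k\varphi_ku_k$. On this window, $\varphi_ky$ is the measurement generated from the zero state by $\varphi_kd_0$ and the noise
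$$\eta_k:=\varphi_k\eta+(\varphi_kG-G\varphi_k)d_0.$$
The cross terms in $\sum_k\|\eta_k\|^2$ add up to $2\langle\eta,(G-\sum_k\varphi_kG\varphi_k)d_0\rangle$. By the Cauchy–Schwarz inequality,
$$\Big\|u-\sum_k\varphi_kH\varphi_kd_0\Big\|^2\le\gamma^2\sum_k\big(\|\varphi_kd_0\|^2+\|\eta_k\|^2\big)\le\gamma^2\Big(1+\frac{c_1+c_2^2}{\ell^2}\Big)\|d\|^2.$$
The triangle inequality completes the proof. $\square$

### 3.6. Example

Consider an integrator whose sensor gain doubles at hidden impulse instants:
$$x(t+1)=x(t)+d_1(t),\qquad y(t)=(1+\sigma(t))\,x(t)+d_2(t),\qquad v(t)=x(t).$$
Here $\sigma(t)=1$ at impulses, $\sigma(t)=0$ otherwise, and $1\le T_{\min}<T_{\max}$.

No linear estimator $\mathcal L$, time-varying or not, has finite energy gain. To see this, let $d_1$ be the unit pulse and $d_2=0$, so that $x(t)=1$ for $t\ge1$. Averaging $y$ over all phases of a periodic impulse sequence with period $p$ gives $(1+1/p)x$. Finite gain would imply $(1+1/p)\mathcal Lx-x\in\ell_2$ for both $p=T_{\min}+1$ and $p=T_{\max}+1$. This forces $x\in\ell_2$, a contradiction.

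The two-clock test, however, is feasible. Let $\beta_0:=2$, $\beta_i:=1$ for $i\ge1$, and
$$V_{ij}(x,x'):=4(\beta_ix-\beta_jx')^2.$$
For edges $e,f$, put $\alpha^\pm:=\beta_{e^\pm}x-\beta_{f^\pm}x'$. If $\beta_{e^-}=\beta_{f^-}$ or $\beta_{e^+}=\beta_{f^+}$, then $|x-x'|\le\max\{|\alpha^-|,|\alpha^+|\}$. Otherwise $\alpha^-+\alpha^+=3(x-x')$, because there is no edge $0\to0$, and the same bound holds.

Equal measurements mean that $\alpha^+=d_2'-d_2$. Hence
$$|v-v'|^2\le\tfrac14V_{e^-f^-}(x,x')+2\big(|d|^2+|d'|^2\big),\qquad V_{e^+f^+}(x^+,x'^+)\le40\big(|d|^2+|d'|^2\big).$$
So (3) holds with $\tau=1$ and $\gamma^2=42$. Theorem 3.1 gives an estimator with energy gain below $12$ for every such dwell-time range.

## 4. Conclusions

A clock-dependent quadratic certificate of detectability is enough to build an estimator for a system with hidden impulses. This estimator has finite memory and solves only convex programs, whose size is polynomial in the size of the certificate and in its time constant. On history graphs, the certificates capture every observer satisfying (4), up to a factor $\sqrt2$ in gain and a slower rate. For one operator, the remaining worst-case gap to the optimal energy gain is of order $\sqrt{\ln N_\tau}$.

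Our guarantees assume that the online programs are solved exactly, and we have not tested the estimators numerically. It remains open to identify classes of systems for which short histories suffice, and to treat continuous-time flows.

## Appendix A. Proofs of the Converse Results

*Proof of Theorem 2.3.* We use the following elementary fact.

**(F)** Let $Q_1,Q_2,Q_3$ be positive semidefinite forms on a finite-dimensional space, with $Q_1\le Q_2$ on $\ker Q_3$. For every $\omega>1$, we then have $Q_1\le\omega Q_2+cQ_3$ for all large $c$.

Indeed, write $\xi=\xi_0+\xi_1$ with $\xi_0\in\ker Q_3$ and $\xi_1\perp\ker Q_3$. Then
$$\sqrt{Q_1(\xi)}\le\sqrt{Q_2(\xi)}+\sqrt{Q_2(\xi_1)}+\sqrt{Q_1(\xi_1)},$$
and the last two terms are bounded by a multiple of $\sqrt{Q_3(\xi)}$.

*An inequality for pairs.* Define the quadratic form
$$Q(x,x'):=2\varepsilon\min_{\xi\in\mathcal X}\big(|x-\xi|^2+|x'-\xi|^2\big),$$
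which satisfies $Q(x,0)>0$ for $x\ne0$. Consider two trajectories with equal measurements on $[0,k)$. Initialize the observer with the minimizer in $Q(x(0),x'(0))$. It produces the same estimates for both trajectories. Adding the two inequalities (4) gives

$$Q(x(k),x'(k))\le\kappa\lambda_0^kQ(x(0),x'(0))+\sum_{s<k}\lambda_0^{k-1-s}\Big(2\gamma_0^2\big(|d(s)|^2+|d'(s)|^2\big)-|v(s)-v'(s)|^2\Big).\tag{16}$$

*Required supply.* Let $\mathbf p$ be a pair of paths of length $k\le K$. Let $\mathcal U_{\mathbf p}$ be the subspace of terminal states $(x(k),x'(k))$ of all pairs of trajectories along $\mathbf p$ with equal measurements. For a given terminal state, let $R_{\mathbf p}$ be the minimum of the right-hand side of (16). This is a quadratic form on $\mathcal U_{\mathbf p}$ with $R_{\mathbf p}\ge Q$. For $k=0$, it equals $\kappa Q$ on $\mathbb R^{2n}$.

Let $\mathbf p^+$ extend $\mathbf p$ by a pair of edges. By construction,

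$$R_{\mathbf p^+}(x^+,x'^+)+|v-v'|^2\le\omega\Big(\lambda_0R_{\mathbf p}(x,x')+2\gamma_0^2\big(|d|^2+|d'|^2\big)\Big)\tag{17}$$

holds with $\omega=1$ whenever $y=y'$ and $(x,x')\in\mathcal U_{\mathbf p}$.

*Extension to all states.* Fix $\omega>1$ with $\omega^{K+1}\le2$ and $2\omega\gamma_0^2\le\gamma^2$. Extend $R_{\mathbf p}$ to $\mathbb R^{2n}$ by composing it with the orthogonal projection onto $\mathcal U_{\mathbf p}$ and adding $c_k\,\mathrm{dist}(\cdot,\mathcal U_{\mathbf p})^2$.

By (F), a large $c_K$ ensures $\omega R_{\mathbf p}\ge Q$ for all pairs of length $K$. Then choose $c_{K-1},\dots,c_1$ in this order. Applying (F) on the subspace $y=y'$, for finitely many pairs of paths, ensures that (17) holds whenever $y=y'$.

*The certificate.* Let $\beta:=\lambda/(\omega\lambda_0)=2^{1/\tau}/\omega$, so that $\beta^K\ge2\kappa/\omega^K\ge\omega\kappa$. Put $\alpha_k:=\alpha_0\beta^k$, normalized by $\sum_{k=1}^K\alpha_k=1$. For a pair of nodes of $\mathcal G^{(K)}$, let $R_k$ be the form that belongs to their last $k$ edges, and define
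$$V:=\sum_{k=0}^{K-1}\alpha_kR_k.$$
Then $V\ge\alpha_0\kappa Q$ has the required positivity, and $\alpha_0R_0\le\alpha_KR_K$. Marking values after one step by a superscript $+$, we infer from (17) that
$$V^++|v-v'|^2\le\sum_{k=1}^K\alpha_k\big(R_k^++|v-v'|^2\big)\le\omega\lambda_0\beta\,V+2\omega\gamma_0^2\big(|d|^2+|d'|^2\big).$$
This implies (3), since $\omega\lambda_0\beta=\lambda$. Averaging over the exchange of the two copies gives the symmetry. $\square$

*Proof of Lemma 2.4.* Take an estimator with energy gain $\gamma<\gamma_0$. By causality, its gain bound also holds on every finite horizon. Let a tilde denote multiplication of a signal by $\lambda_0^{-t/2}$. Then
$$\tilde y=G\tilde d_0+\tilde\eta+\rho_y,\qquad\tilde v=H\tilde d_0+\rho_v,$$
where $\rho_y$ and $\rho_v$ collect the free response and the change in the kernels.

By (S), there is a constant $c$ such that, for all large $\tau$ and with norms taken on $[0,t)$,
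$$\|\rho_y\|,\ \|\rho_v\|\le c|x(0)|+\delta_\tau\|\tilde d\|,\qquad|\tilde x(t)|\le c\big(|x(0)|+\|\tilde d\|\big).$$
Here $\delta_\tau:=\sum_jg_j(\lambda_0^{-j/2}-1)$ tends to zero as $\tau\to\infty$.

Feed $\tilde y$ to the estimator, call its output $\tilde u$, and regard $\rho_y$ as measurement noise. This yields
$$\|\tilde v-\tilde u\|\le\gamma\|\tilde d\|+(1+\gamma)\big(c|x(0)|+\delta_\tau\|\tilde d\|\big).$$
Set $u(t):=\lambda_0^{t/2}\tilde u(t)$ and $\hat x:=0$. Squaring these bounds and choosing first $\varepsilon$ small and then $\kappa$ large gives (4) for all sufficiently large $\tau$. $\square$
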